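\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\wid}{\mathsf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Koml\'os--Major--Tusn\'ady Theorem for Convex Bodies}
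\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized central limit theorem for convex bodies, conjectured by Jiang, Lee and Vempala and proved by Liu, states that the inner product of two independent isotropic log-concave vectors $x,y\in\R^n$ is within bounded Wasserstein distance of a Gaussian. We prove a pathwise version. The partial sums $x_1y_1+\dots+x_ky_k$, $k\le n$, can be coupled with a Gaussian random walk so that, with high probability, the error is $O(\log^2 n)$ for all $k$ at once, and each mean square error is $O(\log n)$. Both orders are optimal in the worst case. No independence, mixing or symmetry is assumed among the coordinates of either vector. The same method couples any finite family of bilinear forms $x^TB_\alpha y$ with a Gaussian vector. If $\sum B_\alpha B_\alpha^T$ and $\sum B_\alpha^TB_\alpha$ are at most the identity, the error in every direction has $L_r$ norm $O(r^2)$ for all $r\ge2$, independently of the dimension and of the number of forms. The constants are universal by the recent KLS theorem.
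\end{abstract}

\section{Introduction}

Linear statistics of a random point in a high-dimensional convex body tend to behave as if the coordinates were independent. A statistic chosen in advance need not do so: if a cube has an edge parallel to $(1,\dots,1)$, then the sum of the coordinates is uniformly distributed, however large the dimension. Klartag's central limit theorem~\cite{Klartag07} shows that such directions are rare on the sphere; see~\cite{Klartag26} for the optimal rate. Jiang, Lee and Vempala~\cite{JLV} conjectured that the direction may be drawn from any isotropic log-concave measure. Recall that a random vector is \emph{log-concave} if it has a density whose logarithm is concave, and \emph{isotropic} if its mean is $0$ and its covariance is $I$. The Wasserstein distance $W_r$ between two laws is the least $L_r$ distance between random variables with those laws. Liu proved the conjecture from estimates of Letwin~\cite{Letwin}.

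\begin{thm}[Generalized CLT~\cite{Liu}]\label{thm:GCLT}
If $x,y$ are independent isotropic log-concave vectors in $\R^n$, then $W_2(\ip xy,\Gauss(0,n))^2\le 20$.
\end{thm}

The conjecture was made because of its close relation to the Kannan--Lov\'asz--Simonovits (KLS) conjecture, which has now also been proved.

\begin{defn}[Poincar\'e constant]
A random element $\zeta$ of a Euclidean space has Poincar\'e constant at most $K$ if $\Var f(\zeta)\le K\,\E|\nabla f(\zeta)|^2$ for every $C^1$ function $f$ with $\E f(\zeta)^2<\infty$.
\end{defn}

\begin{thm}[KLS theorem~\cite{BKL,SongZhang,BK}; see also~\cite{Milman}]\label{thm:KLS}
There is a universal constant $\kappa\ge2$ such that every isotropic log-concave vector, in any dimension, has Poincar\'e constant at most $\kappa$.
\end{thm}

Theorem~\ref{thm:GCLT} describes only the endpoint of the walk $k\mapsto x_1y_1+\dots+x_ky_k$. For independent steps, the whole path is described by the theorem of Koml\'os, Major and Tusn\'ady~\cite{KMT}. If the steps are identically distributed and have an exponential moment, the walk can be kept within $O(\log n)$ of a Gaussian walk for $n$ steps; see~\cite{Chatterjee} for an approach through Stein's method. Extensions to dependent steps, such as those of Berkes, Liu and Wu~\cite{BLW} and of Merlev\`ede and Rio~\cite{MR}, assume a stationary process whose dependence decays with the distance between indices. A convex body supplies nothing of this kind. Its coordinates have no preferred order, and a rotation can make every coordinate depend on every other.

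Our main result is that a logarithmic strong approximation holds all the same. We write $\|\cdot\|_r$ for the $L_r$ norm, and $C$ for a universal constant whose value may change from line to line.

\begin{thm}[Strong approximation]\label{thm:main}
Let $x,y$ be independent isotropic log-concave vectors in $\R^n$. The pair $(x,y)$ can be coupled with a vector $g\sim\Gauss(0,I)$, independent of $y$, so that the errors $D_k=\sum_{i\le k}(x_iy_i-g_i)$ satisfy
\begin{equation}\label{eq:main}
\|D_k\|_r\le C\,r^{3/2}\sqrt{r+\log k}\qquad\text{for all }k\le n,\ r\ge2 .
\end{equation}
In particular $\E D_k^2\le C\log(2k)$, and for every $s\ge0$,
\begin{equation}\label{eq:tail}
\P\left[\,|D_k|\le C\,(s+\log (2k))^2\ \text{ for all }k\le n\,\right]\ge 1-e^{-s}.
\end{equation}
\end{thm}

Neither the uniform error $\log^2n$ nor the mean square error $\log n$ can be improved over this class, even when all coordinates are independent (Theorem~\ref{thm:lower}). So in the worst case, arbitrary log-concave dependence costs only a constant factor. The bounds do not involve $n$, and they yield an almost sure invariance principle for infinite sequences. Since $g$ is independent of $y$, they also yield a functional CLT along most fixed directions. These consequences are in Section~\ref{sec:classical}.

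The method is not tied to partial sums. It gives the following extension of Theorem~\ref{thm:GCLT} to all moments and all vector-valued bilinear maps.

\begin{thm}[Bilinear maps]\label{thm:bilinear}
Let $x,y$ be independent isotropic log-concave vectors in $\R^n$. Let $B_1,\dots,B_d$ be real $n\times n$ matrices with
\begin{equation}\label{eq:rowcol}
\sum_\alpha B_\alpha B_\alpha^T\preceq I\qquad\text{and}\qquad\sum_\alpha B_\alpha^TB_\alpha\preceq I .
\end{equation}
Put $z=(x^TB_\alpha y)_{\alpha\le d}$. The pair $(x,y)$ can be coupled with a centered Gaussian vector $z'\in\R^d$, independent of $y$ and with the same covariance as $z$, so that
\[
\|\ip{v}{z-z'}\|_r\le Cr^2\qquad\text{for all unit vectors }v\in\R^d\text{ and all }r\ge2 .
\]
\end{thm}

Taking $d=1$ and $B_1=I$ gives $W_r(\ip xy,\Gauss(0,n))\le Cr^2$, and no smaller power of $r$ is possible. For one form and $r=2$, the estimate of~\cite{Liu} is more precise than ours; that paper does not treat higher moments or joint laws. Taking the $B_\alpha$ diagonal shows that, for any $b_1,\dots,b_n$ in the unit ball of $\R^d$, the sums $\sum x_iy_ib_i$ and $\sum g_ib_i$ can be coupled with a bounded $L_2$ error in every direction. This resembles the subgaussian form of Banaszczyk's vector balancing theorem~\cite{BDGL}.

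\begin{remark}\label{rem:pointwise}
The passage from KLS to the generalized CLT in~\cite{JLV} uses a KLS bound for all log-concave measures. Our proofs apply Theorem~\ref{thm:KLS} only to the two given vectors. Without it, all upper bounds hold with constants depending only on the Poincar\'e constants of $x$ and $y$. Moreover, we use nothing about $y$ beyond isotropy and its Poincar\'e inequality.
\end{remark}

The proof has three steps.
(1) In Section~\ref{sec:SL} we write $x$ as a stochastic integral whose integrands are multiples of random contractions, each with a dimension-free Poincar\'e inequality in the Frobenius norm.
(2) Given $y$ and the integrand, an infinitesimal increment of the matrix $xy^T$ is Gaussian with a random covariance. This covariance is far from its mean, but the two nearly agree on test matrices whose mass is spread out. In Section~\ref{sec:onestep} we couple the increment with a Gaussian of the mean covariance, matching the most spread out test matrices first.
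(3) In Section~\ref{sec:strong} we integrate these couplings.

Step (1) starts from Eldan's stochastic localization~\cite{Eldan,LV}. Comparing a localization martingale with a Gaussian martingale is the approach of~\cite[Section 5]{JLV} and of Eldan, Mikulincer and Zhai~\cite{EMZ}. Working from coarse to fine scales goes back to~\cite{KMT}. The new ingredients are the matrix Poincar\'e inequalities in step (1) and the multiscale comparison in step (2), which needs no operator norm control of the random covariance.

\section{Preliminaries}

\subsection{Notation and Definitions}

The Euclidean norm is $|\cdot|$. Let $\M$ be the space of real $n\times n$ matrices with the inner product $\ip UV=\tr(U^TV)$. Its norm is the Frobenius norm $\|\cdot\|_F$, and $\|\cdot\|_\op$ is the operator norm. We write $\Id$ for the identity operator on $\M$ and $V\otimes V$ for the operator $U\mapsto\ip VUV$. For a random vector or matrix, $\|\cdot\|_r$ is the $L_r$ norm of its Euclidean or Frobenius norm. The Jacobian of a map $F$ is $\nabla F$, and $\partial_wF=(\nabla F)w$.

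The letter $\gamma$ denotes a standard Gaussian vector in $\R^n$, and $\Gamma$ an independent $n\times n$ matrix of independent $\Gauss(0,1)$ entries. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. We fix
\[
\lambda=\frac1{\kappa+1},\qquad b_0=\frac1{2(\kappa+2)^2}.
\]

\subsection{Stochastic calculus}

By L\'evy's characterization, a continuous vector-valued martingale with deterministic quadratic covariation has Gaussian increments that are independent of the past. We also need the Burkholder--Davis--Gundy inequality with the right growth of the constant.

\begin{lem}[\cite{Davis,CarlenKree}]\label{lem:BDG}
If $M$ is a continuous $L_2$-bounded real martingale starting from $0$, and $r\ge2$, then $\|M_\infty\|_r^2\le Cr\,\|[M]_\infty\|_{r/2}$.
\end{lem}

\subsection{Log-concave functions}

\begin{thm}[Brascamp--Lieb~\cite{BL}]\label{thm:BL}
\leavevmode
\begin{enumerate}
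\item A density that is the product of $e^{-t|z|^2/2}$ and a log-concave function has Poincar\'e constant at most $1/t$.
\item Let $\zeta$ have density $e^{-\Psi}$, with $\Psi$ smooth and convex. Let $f$ and $h\ge0$ be bounded functions, with $f\in C^1$, such that $(\partial_wf)^2\le h\cdot w^T\nabla^2\Psi\, w$ everywhere, for all $w$. Then $\Var f(\zeta)\le\E h(\zeta)$.
\end{enumerate}
\end{thm}

When $\nabla^2\Psi\succ0$, the second part follows from the usual bound $\Var f\le\E\ip{(\nabla^2\Psi)^{-1}\nabla f}{\nabla f}$. In general, add $\epsilon|\cdot|^2$ to $\Psi$ and let $\epsilon\to0$.

\begin{lem}[{\cite[Theorem 4.7.2]{BGL}}]\label{lem:BE}
Let $\Psi$ be smooth and convex with bounded Hessian, and let $P_s$ be the semigroup generated by $\Delta-\nabla\Psi\cdot\nabla$. Then, for smooth $h$ that is Lipschitz in the first case and bounded in the second,
\[
|\nabla P_sh|^2\le P_s|\nabla h|^2\qquad\text{and}\qquad|\nabla P_sh|^2\le\frac1{2s}P_s(h^2).
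\]
\end{lem}

Summing over coordinates gives the same inequalities for vector-valued $h$, with the Frobenius norm of the Jacobian. The next lemma is standard. Its proof is in Appendix~\ref{app}.

\begin{lem}[Moments]\label{lem:moments}
Let $\zeta$ have Poincar\'e constant at most $K$. Let $r\ge2$, and let $F$ be a $C^1$ map into a Euclidean space with $F(\zeta)\in L_r$. Then
\begin{enumerate}
\item $\|F-\E F\|_r\le r\sqrt K\,\|\nabla F\|_r$;
\item if $F$ is $L$-Lipschitz, then $\|F\|_r\le\|F\|_2+r\sqrt KL$.
\end{enumerate}
\end{lem}

\subsection{Matrix inequalities}

The following quantity measures how spread out a family of test matrices is.

\begin{defn}[Width]
The width of a positive semi-definite operator $\Lambda=\sum_\alpha V_\alpha\otimes V_\alpha$ on $\M$ is
\[
\wid(\Lambda)=\max\Big\{\Big\|\sum_\alpha V_\alpha V_\alpha^T\Big\|_\op,\ \Big\|\sum_\alpha V_\alpha^TV_\alpha\Big\|_\op\Big\}.
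\]
\end{defn}

\begin{lem}\label{lem:width}
The width depends only on $\Lambda$. It is monotone, subadditive and positively homogeneous, with $\wid(\Id)=n$ and $\wid(U\otimes U)=\|U\|_\op^2$. Replacing each $V_\alpha$ by $SV_\alpha$ multiplies it by at most $\|S\|_\op^2$. Finally,
\begin{equation}\label{eq:opwidth}
\|\Lambda^{1/2}Z\|_\op^2\le\wid(\Lambda)\,\|Z\|_F^2\qquad\text{for all }Z\in\M .
\end{equation}
\end{lem}

This is also proved in Appendix~\ref{app}.

\subsection{From Third Moments and Tails to Lower Bounds}

We first show that our bounds have the right order. The second part below applies, at every dyadic scale, the observation from~\cite{JLV} that a $W_2$ bound controls the third moment.

\begin{thm}\label{thm:lower}
Let the coordinates of $x$ and $y$ be independent exponential variables of mean one, shifted to have mean zero. Under any coupling with $g\sim\Gauss(0,I)$, and for all sufficiently large $n$ and $r$:
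\begin{enumerate}
\item $\max_{k\le n}|D_k|=\Omega(\log^2n)$ with probability at least $1-O(1/n)$;
\item $\frac1n\sum_{k\le n}\E D_k^2=\Omega(\log n)$;
\item $\|D_1\|_r=\Omega(r^2)$.
\end{enumerate}
\end{thm}

\begin{proof}
The variables $z_i=x_iy_i$ are independent, with $\E z_i^3=4$ and $\P[z_i\ge s^2]\ge e^{-2s-2}$ for $s\ge0$. Taking $s=r$ gives $\|z_1\|_r=\Omega(r^2)$, while $\|g_1\|_r\le\sqrt r$. This proves part 3. Taking $s=\frac14\log n$ shows that $\max z_i\ge\frac1{16}\log^2n$ outside an event of probability $\exp(-\sqrt n/e^2)$. Also $\max|g_i|\le2\sqrt{\log n}$ outside an event of probability $2/n$. Since $z_i-g_i=D_i-D_{i-1}$, part 1 follows.

For part 2, consider a dyadic interval in $\{1,\dots,n\}$ of length $\ell\ge2$. Let $h\in\R^n$ equal $-\ell^{-1/2}$ on its left half, $\ell^{-1/2}$ on its right half, and $0$ elsewhere. Summation by parts gives
\[
\sum_kh_kD_k=\sqrt\ell\,(Z-Z'),\qquad Z=\sum_ia_iz_i,\quad Z'=\sum_ia_ig_i,
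\]
where $a_i=\ell^{-1/2}\sum_{k\ge i}h_k$ is a tent function of height $1/2$ on the interval. Hence $\E Z^3=\Omega(\ell)$ and $\E Z'^3=0$, and both fourth moments are $O(\ell^2)$. From
\[
\E Z^3-\E Z'^3\le\|Z-Z'\|_2\,\|Z^2+ZZ'+Z'^2\|_2
\]
we get $\|Z-Z'\|_2=\Omega(1)$. The vectors $h$ are orthonormal, so Bessel's inequality gives $\sum_k\E D_k^2=\Omega\big(\sum_\ell\lfloor n/\ell\rfloor\ell\big)=\Omega(n\log n)$, where $\ell$ runs over the powers of two in $[2,n]$.
\end{proof}

\section{Stochastic Localization}\label{sec:SL}

The goal of this section is to represent $x$ by stochastic integrals whose integrands have the following property.

\begin{defn}
Let $0<\delta\le1$. A random matrix $N\in\M$ is \emph{$\delta$-tame} if $\|N\|_\op\le1$ almost surely, $\E NN^T\preceq\delta^2I$, and $N$ has Poincar\'e constant at most $16(\kappa+1)$ as a random element of $\M$.
\end{defn}

At small times, the covariance matrix of stochastic localization has no deterministic dimension-free bound on its operator norm. We therefore use localization only from time $1$ on. Its mean at time $1$ is represented separately, by a Langevin diffusion.

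\subsection{The process and its basic properties}

Let $p$ be the density of $x$, and let $W_t$ be an independent Brownian motion in $\R^n$. Put $c_t=tx+W_t$. Given $(c_u)_{u\le t}$, the vector $x$ has density
\[
p_t(z)\propto e^{\ip{c_t}z-t|z|^2/2}p(z).
\]
Its mean $\mu_t$ and covariance $A_t$ are smooth functions of $c_t$, and derivatives below are taken in this variable. We have $\nabla\mu_t=A_t$, and $A_t\preceq I/t$ by Theorem~\ref{thm:BL}. The density of $c_t$ is $e^{-\Psi_t}$, where
\begin{equation}\label{eq:Psi}
\Psi_t(c)=\frac{|c|^2}{2t}-\log\int e^{\ip cz-t|z|^2/2}p(z)\,dz+\text{const},\qquad\nabla^2\Psi_t=\frac It-A_t\succeq0 .
\end{equation}
By tensorization, $c_t$ has Poincar\'e constant at most $\kappa t^2+t$.

It is standard (see~\cite{KL}) that $\beta_t=c_t-\int_0^t\mu_u\,du$ is a Brownian motion in the filtration of $(c_t)$, and that $d\mu_t=A_t\,d\beta_t$. Since $\E|x-\mu_t|^2\le n/t$, we obtain
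\begin{equation}\label{eq:late}
x-\mu_1=\int_1^\infty A_t\,d\beta_t,\qquad\bar A:=\E A_1=\int_1^\infty\E A_t^2\,dt,\qquad\Cov(\mu_1)=I-\bar A .
\end{equation}
The following lower bound is also known; see~\cite{KL}.

\begin{lem}\label{lem:lowerA}
For $t>0$ we have $\E A_t\succeq(2+\kappa t)^{-1}I$ and $\E A_t^2\succeq(2+\kappa t)^{-2}I$.
\end{lem}

\begin{proof}
Let $|u|=1$. By the Poincar\'e inequality for $c_t$ and the bound $A_t^2\preceq A_t/t$,
\[
1=\E u^TA_tu+\Var\ip u{\mu_t}\le\E u^TA_tu+(\kappa t^2+t)\,\E|A_tu|^2\le(2+\kappa t)\,\E u^TA_tu .
\]
The second claim follows from $\E|A_tu|^2\ge(\E u^TA_tu)^2$.
\end{proof}

\subsection{A tensor inequality}

The derivative of $A_t$ is the third moment tensor of $p_t$. We bound it by the Hessian of $\Psi_t$. The proof treats the deficit in a Poincar\'e inequality as a quadratic form, a device also used in stability results such as~\cite{CF}.

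\begin{lem}\label{lem:tensor}
For all $t>0$ and $w\in\R^n$, we have $\|t\,\partial_wA_t\|_F^2\le4\,w^T\nabla^2\Psi_t\,w$. Consequently $tA_t$ has Poincar\'e constant at most $4$, and is $1$-tame.
\end{lem}

\begin{proof}
Fix $c_t$. By Theorem~\ref{thm:BL}, the bilinear form
\[
\mathcal E(f_1,f_2)=t^{-1}\E_{p_t}\ip{\nabla f_1}{\nabla f_2}-\Cov_{p_t}(f_1,f_2)
\]
is positive semi-definite on polynomials. Take $f_1(z)=\ip w{z-\mu_t}$ and $f_2(z)=(z-\mu_t)^TM(z-\mu_t)$, with $M$ symmetric. Because $\E_{p_t}\nabla f_2=0$, we have $\mathcal E(f_1,f_2)=-\E_{p_t}f_1f_2=-\ip{\partial_wA_t}M$. Moreover,
\[
\mathcal E(f_1,f_1)=w^T\nabla^2\Psi_t\,w,\qquad\mathcal E(f_2,f_2)\le4t^{-1}\tr(MA_tM)\le4t^{-2}\|M\|_F^2 .
\]
The Cauchy--Schwarz inequality for $\mathcal E$, with $M=\partial_wA_t$, gives the first claim. For a $C^1$ function $\varphi$ on $\M$, apply part 2 of Theorem~\ref{thm:BL} with $f=\varphi(tA_t)$ and $h=4\|\nabla\varphi(tA_t)\|_F^2$. These are bounded since $0\preceq tA_t\preceq I$.
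\end{proof}

\subsection{Representing the mean at time one}

Write $\Psi=\Psi_1$, and let $\mu:\R^n\to\R^n$ be the map with $\mu_1=\mu(c_1)$. Let $(X_t)_{t\le0}$ be the stationary solution of
\[
dX_t=-\nabla\Psi(X_t)\,dt+\sqrt2\,d\beta_t ,
\]
where $\beta$ now denotes a new Brownian motion with time set $(-\infty,0]$. Each $X_t$ has the law of $c_1$, whose Poincar\'e constant is at most $1/\lambda$. Let $P_s$ be the semigroup of this diffusion.

\begin{lem}\label{lem:Langevin}
For $t\le0$, the matrix $N_t=(\nabla P_{-t}\mu)(X_t)$ is $e^{\lambda t}$-tame, and
\begin{equation}\label{eq:early}
\mu(X_0)=\sqrt2\int_{-\infty}^0N_t\,d\beta_t .
\end{equation}
\end{lem}

\begin{proof}
The derivatives of $\mu$ of each positive order are bounded, since they are cumulants of order at least two of a measure with Poincar\'e constant at most $1$. As $\nabla\Psi(c)=c-\mu(c)$, the same holds for $P_s\mu$, locally uniformly in $s$. This justifies the computations below.

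By It\^o's formula, $(P_{-t}\mu)(X_t)$ has differential $\sqrt2N_t\,d\beta_t$. As $t\to-\infty$ it tends to $\E\mu_1=0$ in $L_2$, because the spectral gap is at least $\lambda$. This proves~\eqref{eq:early}.

For a unit vector $u$, the function $h=\ip u\mu$ is $1$-Lipschitz. So is $P_sh$, by Lemma~\ref{lem:BE}, and hence $\|\nabla P_s\mu\|_\op\le1$. The spectral theorem gives
\[
\E|N_t^Tu|^2=\E|\nabla P_{-t}h(X_t)|^2\le e^{2\lambda t}\,\E|\nabla h(X_0)|^2\le e^{2\lambda t}.
\]

It remains to show that $\nabla P_s\mu$ is a $4$-Lipschitz map from $\R^n$ to $\M$, since then $N_t$ has Poincar\'e constant at most $16/\lambda$. Let $|w|=1$, and let $f=P_a\mu$ for some $a\ge0$. Differentiating $\sigma\mapsto P_{s-\sigma}\partial_wP_\sigma f$ and integrating from $0$ to $s$ gives
\[
\partial_wP_sf=P_s\partial_wf-\int_0^sP_{s-\sigma}\big((\nabla P_\sigma f)\,\nabla^2\Psi\,w\big)\,d\sigma .
\]
The vector field $(\nabla P_\sigma f)\nabla^2\Psi\,w$ has length at most $1$, by~\eqref{eq:Psi}. The second inequality of Lemma~\ref{lem:BE} therefore yields
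\[
\|\partial_w\nabla P_sf\|_F=\|\nabla\partial_wP_sf\|_F\le\|\nabla P_s\partial_wf\|_F+\sqrt{2s}.
\]
For times $s\le1$, take $f=\mu$. The first term on the right is at most $\sup\|\partial_wA_1\|_F\le2$, by Lemmas~\ref{lem:BE} and~\ref{lem:tensor}. For a time $1+a$, take $s=1$ and $f=P_a\mu$. The first term is then at most $1/\sqrt2$, because $|\partial_wf|\le1$. In both cases the sum is less than $4$.
\end{proof}

\section{From Tame Matrices to Gaussian Couplings}\label{sec:onestep}

From now on, $\cB\subset\M$ is a family of test matrices with a cost function $J:\cB\to[1,\infty)$, of one of the following two kinds. For $L\subset\{1,\dots,n\}$ let $E_L=\sum_{i\in L}e_ie_i^T$, and write $[k]=\{1,\dots,k\}$.
\begin{itemize}
\item[(I)] $\cB=\{\sum_\alpha v_\alpha B_\alpha:|v|\le1\}$, where the $B_\alpha$ satisfy~\eqref{eq:rowcol}, and $J\equiv1$.
\item[(II)] $n$ is a power of two, $\cB=\{E_{[k]}:k\le n\}$, and $J(E_{[k]})=1+\log k$.
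\end{itemize}
This section proves the following statement about a single increment.

\begin{thm}\label{thm:onestep}
Let $N$ be $\delta$-tame and independent of $y$. Let $Q\succeq0$ be a deterministic matrix, and suppose that $\Sigma=\E NN^T+Q$ satisfies
\begin{equation}\label{eq:Sigma}
b_0\,\delta I\preceq\Sigma\preceq2\delta I .
\end{equation}
For each value of $(N,y)$ there is a centered, jointly Gaussian pair of matrices $(\xi,\eta)$ such that $\xi$ has the law of $N\gamma y^T+Q^{1/2}\Gamma$ and $\eta$ has the law of $\Sigma^{1/2}\Gamma$. Its covariance is measurable in $(N,y,Q,\Sigma,\delta)$. The standard deviation $\Delta(B)$ of $\ip B{\xi-\eta}$, regarded as a function of the random pair $(N,y)$, satisfies
\[
\|\Delta(B)\|_r^2\le Cr^2\Big(\delta J(B)+\big(\delta J(B)\big)^{1/r}\Big)\qquad\text{for all }B\in\cB,\ r\ge2 .
\]
\end{thm}

\subsection{Fluctuations of the covariance}

\begin{lem}\label{lem:fluct}
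Let $N$ be $\delta$-tame and independent of $y$. Let $U,V_1,\dots,V_m\in\M$ with $\wid(\sum V_\alpha\otimes V_\alpha)\le1$, and put $F=(y^TV_\alpha^TNN^TUy)_{\alpha\le m}$. Then
\[
\|F-\E F\|_2\le C\delta\|U\|_F,\qquad\|F-\E F\|_r\le C\big(r\delta\|U\|_F+r^2\|U\|_\op\big)\quad(r\ge2).
\]
\end{lem}

\begin{proof}
For any matrix $Z$ with $n$ rows, the map $N\mapsto N^TZ$ is $\|Z\|_\op$-Lipschitz. By tameness and Lemma~\ref{lem:moments},
\begin{equation}\label{eq:NZ}
\|N^TZ\|_2\le\delta\|Z\|_F,\qquad\|N^TZ\|_r\le\delta\|Z\|_F+Cr\|Z\|_\op .
\end{equation}
We split $F-\E F=(F-\E_yF)+(\E_yF-\E F)$.

For the first part, fix $N$ and put $M_\alpha=V_\alpha^TNN^TU$. The Jacobian $\nabla_yF$ has rows $(M_\alpha+M_\alpha^T)y$, so it is linear in $y$. The width assumption and $\|N\|_\op\le1$ give, for every $v\in\R^n$,
\[
\sum_\alpha\|M_\alpha\|_F^2\le\|N^TU\|_F^2,\qquad\sum_\alpha|M_\alpha v|^2\le\|U\|_\op^2|v|^2,\qquad\sum_\alpha|M_\alpha^Tv|^2\le\|U\|_\op^2|v|^2 .
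\]
Thus $y\mapsto\nabla_yF$ is $2\|U\|_\op$-Lipschitz, and its $L_2$ norm is at most $2\|N^TU\|_F$. The two parts of Lemma~\ref{lem:moments} give
\[
\big(\E_y|F-\E_yF|^r\big)^{1/r}\le Cr\big(\|N^TU\|_F+r\|U\|_\op\big),
\]
and for $r=2$ the last term is not needed. Now take the $L_r$ norm in $N$ and use~\eqref{eq:NZ}.

For the second part, $\E_yF_\alpha=\ip{N^TV_\alpha}{N^TU}$ has gradient $V_\alpha U^TN+UV_\alpha^TN$ with respect to $N$. Let $\widetilde U$ be the block row $[\,V_1U^T\ \cdots\ V_mU^T\,]$. Then
\[
\sum_\alpha\|V_\alpha U^TN\|_F^2\le\|N^TU\|_F^2,\qquad\sum_\alpha\|UV_\alpha^TN\|_F^2=\|N^T\widetilde U\|_F^2 .
\]
Lemma~\ref{lem:moments} gives $\|\E_yF-\E F\|_r\le Cr\big(\|N^TU\|_r+\|N^T\widetilde U\|_r\big)$. Finally,
\[
\|\widetilde U\|_F^2=\sum_\alpha\tr(UV_\alpha^TV_\alpha U^T)\le\|U\|_F^2,\qquad\widetilde U\widetilde U^T=\sum_\alpha V_\alpha U^TUV_\alpha^T\preceq\|U\|_\op^2I,
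\]
so~\eqref{eq:NZ} completes the proof.
\end{proof}

\subsection{Coupling two Gaussians}

\begin{defn}
A \emph{schedule} is a locally Lipschitz path $(\Lambda_s)_{s\in\R}$ of positive definite operators on $\M$ such that $0\preceq\dot\Lambda_s\preceq2\Lambda_s$ for almost every $s$, $\Lambda_s\to0$ as $s\to-\infty$, and $\Lambda_s^{-1}\to0$ as $s\to+\infty$.
\end{defn}

One may think of $\Lambda_s$ as the precision with which a Gaussian has been observed by time $s$. We reveal two Gaussians according to the same schedule and drive them by the same noise.

\begin{lem}\label{lem:Gaussian}
Let $(\Lambda_s)$ be a schedule and $\cC$ a positive semi-definite operator on $\M$. There is a centered, jointly Gaussian pair $(\xi_0,\eta_0)$, with covariances $\cC$ and $\Id$, such that
\[
\Var\ip U{\xi_0-\eta_0}\le2\int_\R\big\|\Lambda_s^{1/2}(\cC-\Id)(\Id+\Lambda_s)^{-1}U\big\|_F^2\,ds\qquad\text{for all }U\in\M .
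\]
\end{lem}

\begin{proof}
Put
\[
\Theta_s=\cC^{1/2}\big(\Id+\cC^{1/2}\Lambda_s\cC^{1/2}\big)^{-1}\cC^{1/2}=(\Id+\cC\Lambda_s)^{-1}\cC .
\]
Then $\dot\Theta_s=-\Theta_s\dot\Lambda_s\Theta_s$. Also $\Theta_s\to\cC$ at $-\infty$, and $\Theta_s\preceq\Lambda_s^{-1}\to0$ at $+\infty$. Hence $\int\Theta_s\dot\Lambda_s\Theta_s\,ds=\cC$. The same holds for $\Theta_s^0=(\Id+\Lambda_s)^{-1}$, with $\Id$ in place of $\cC$. For a Brownian motion $\omega$ in $\M$, the pair
\[
\xi_0=\int\Theta_s\dot\Lambda_s^{1/2}\,d\omega_s,\qquad\eta_0=\int\Theta^0_s\dot\Lambda_s^{1/2}\,d\omega_s
\]
therefore has the required marginals, and
\[
\Var\ip U{\xi_0-\eta_0}=\int\|\dot\Lambda_s^{1/2}(\Theta_s-\Theta_s^0)U\|_F^2\,ds\le2\int\|\Lambda_s^{1/2}(\Theta_s-\Theta_s^0)U\|_F^2\,ds .
\]
Since $\Theta_s-\Theta^0_s=(\Id+\cC\Lambda_s)^{-1}(\cC-\Id)(\Id+\Lambda_s)^{-1}$, we have
\[
\Lambda_s^{1/2}(\Theta_s-\Theta_s^0)=\big(\Id+\Lambda_s^{1/2}\cC\Lambda_s^{1/2}\big)^{-1}\,\Lambda_s^{1/2}(\cC-\Id)(\Id+\Lambda_s)^{-1}.
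\]
The first factor on the right is a contraction, which proves the lemma.
\end{proof}

\subsection{Choosing the schedule}

In the next lemma, the schedule does not depend on the threshold $\rho$. This is what allows one coupling to work for all moments.

\begin{lem}\label{lem:schedule}
Let $S$ be a positive definite matrix with $b_0I\preceq S^2\preceq2I$. There is a schedule, depending continuously on $S$, with $\wid(\Lambda_s)\le Ce^s$ and the following property. For every $B\in\cB$ and $\rho\ge0$, one can write $SB=U'+U''$ so that
\begin{equation}\label{eq:fine}
\|U''\|_F\le C\rho,\qquad\|U''\|_\op\le C,
\end{equation}
and so that $U_s=(\Id+\Lambda_s)^{-1}U'$ satisfies
\begin{equation}\label{eq:coarse}
\int_\R e^s\|U_s\|_F^2\,ds\le CJ(B),\qquad\rho^2\int_\R e^s\|U_s\|_\op^2\,ds\le C .
\end{equation}
\end{lem}

\begin{proof}
\emph{Case (I).} Let $K=\sum_\alpha(SB_\alpha)\otimes(SB_\alpha)+n^{-1}\Id$ and $\Lambda_s=e^sK$. Lemma~\ref{lem:width} gives $\wid(K)\le3$. By Cauchy--Schwarz, $(SB)\otimes(SB)\preceq K$, so $SB=K^{1/2}Z$ with $\|Z\|_F\le1$. Let $Z'$ be the projection of $Z$ onto the eigenspaces of $K$ with eigenvalue greater than $\rho^2$. Set $U'=K^{1/2}Z'$ and $U''=K^{1/2}(Z-Z')$. Then $\|U''\|_F\le\rho$, and $\|U''\|_\op^2\le3$ by~\eqref{eq:opwidth}. Since $\int_\R e^s(1+e^s\theta)^{-2}ds=1/\theta$ for $\theta>0$, we get
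\[
\int e^s\|U_s\|_F^2\,ds=\|Z'\|_F^2\le1 .
\]
Using~\eqref{eq:opwidth} once more,
\[
\rho^2\int e^s\|U_s\|_\op^2\,ds\le3\rho^2\int e^s\|(\Id+e^sK)^{-1}Z'\|_F^2\,ds=3\rho^2\ip{Z'}{K^{-1}Z'}\le3 .
\]

\emph{Case (II).} Let $n=2^m$. The matrices $SE_L$ for disjoint sets $L$ are orthogonal, because they occupy different columns, and $b_0|L|\le\|SE_L\|_F^2\le2|L|$. For $0\le j\le m$, let $\Pi_j$ be the orthogonal projection onto the span of the $SE_L$, where $L$ runs over the dyadic intervals of length $2^j$. Set $\Pi_j=0$ for $j>m$. The ranges decrease with $j$, so the operators $\Pi_j'=\Pi_j-\Pi_{j+1}$ are mutually orthogonal projections. By Lemma~\ref{lem:width},
\[
\wid(\Pi_j')\le\wid(\Pi_j)=\wid\Big(\sum_{|L|=2^j}\frac{(SE_L)\otimes(SE_L)}{\|SE_L\|_F^2}\Big)\le C2^{-j}.
\]
Let $\phi(v)=\min\{v^2,v^{3/4}\}$, and define the schedule
\[
\Lambda_s=\sum_{j=0}^m\phi(2^je^s)\,\Pi_j'+\frac{e^s}n(\Id-\Pi_0).
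\]
The exponents are chosen so that
\begin{equation}\label{eq:phi}
\sup_{v>0}\sum_{j\in\mathbb Z}\frac{\phi(2^jv)}{2^jv}\le C,\qquad\int_\R\frac{e^s\,ds}{(1+\phi(2^je^s))^2}=2^{-j}\int_0^\infty\frac{dv}{(1+\phi(v))^2}\le C2^{-j}.
\end{equation}
The first bound gives $\wid(\Lambda_s)\le Ce^s$.

Let $U=SE_{[k]}$. The coefficient of $SE_L$ in $\Pi_jU$ is $\|SE_{L\cap[k]}\|_F^2/\|SE_L\|_F^2\in[0,1]$. At most one interval of each length meets both $[k]$ and its complement. So $U-\Pi_jU$ is $S$ times a diagonal matrix with entries in $[-1,1]$, at most $2^j$ of them nonzero. This remains true for $j>m$. Consequently, for all $j\ge0$,
\begin{equation}\label{eq:Haar}
\|U-\Pi_jU\|_F^2\le C2^j,\qquad\|U-\Pi_jU\|_\op\le C .
\end{equation}
Taking differences, and using $\|U\|_F^2\le2k$, gives $\|\Pi_j'U\|_F^2\le C\min\{2^j,k\}$ and $\|\Pi_j'U\|_\op\le C$.

Let $j_0$ be the least nonnegative integer with $2^{j_0}\ge\rho^2$. Put $U'=\Pi_{j_0}U$ and $U''=U-U'$. If $j_0=0$ then $U''=0$, and otherwise $2^{j_0}<2\rho^2$. Thus~\eqref{eq:fine} follows from~\eqref{eq:Haar}. Next,
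\[
U_s=\sum_{j\ge j_0}\frac{\Pi_j'U}{1+\phi(2^je^s)} .
\]
Orthogonality and~\eqref{eq:phi} give
\[
\int e^s\|U_s\|_F^2\,ds\le C\sum_{j\ge0}\min\{1,k2^{-j}\}\le C(1+\log k).
\]
Minkowski's inequality and~\eqref{eq:phi} give
\[
\rho\Big(\int e^s\|U_s\|_\op^2\,ds\Big)^{1/2}\le C\rho\sum_{j\ge j_0}2^{-j/2}\le C.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:onestep}}

For fixed $(N,y)$, let $\cC$ be the covariance operator of $\Sigma^{-1/2}(N\gamma y^T+Q^{1/2}\Gamma)$. Explicitly,
\[
\ip V{\cC U}=y^T(\Sigma^{-1/2}V)^TNN^T(\Sigma^{-1/2}U)y+\ip V{\Sigma^{-1/2}Q\Sigma^{-1/2}U}.
\]
The last term is deterministic, and averaging over $(N,y)$ gives $\E\,\cC=\Id$.

Let $\Lambda=\sum V_\alpha\otimes V_\alpha$ and $U$ be deterministic. Then $\|\Lambda^{1/2}(\cC-\Id)U\|_F^2=\sum_\alpha\ip{V_\alpha}{(\cC-\Id)U}^2$. Apply Lemma~\ref{lem:fluct} to $\Sigma^{-1/2}U$ and to the matrices $\Sigma^{-1/2}V_\alpha$, rescaled to have width one. Since $\|\Sigma^{-1}\|_\op\le C/\delta$, we obtain, with $\rho=r/\sqrt\delta$,
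\begin{align}
\|\Lambda^{1/2}(\cC-\Id)U\|_2&\le C\,\wid(\Lambda)^{1/2}\,\|U\|_F,\label{eq:C2}\\
\|\Lambda^{1/2}(\cC-\Id)U\|_r&\le C\,\wid(\Lambda)^{1/2}\big(r\|U\|_F+\rho^2\|U\|_\op\big).\label{eq:Cr}
\end{align}

Put $S=(\Sigma/\delta)^{1/2}$. Take the schedule of Lemma~\ref{lem:schedule}, which is deterministic, and the pair $(\xi_0,\eta_0)$ of Lemma~\ref{lem:Gaussian}. Define $\xi=\Sigma^{1/2}\xi_0$ and $\eta=\Sigma^{1/2}\eta_0$. These have the required laws. Measurability follows from the formula $\int\Theta_s\dot\Lambda_s\Theta_s^0\,ds$ for the cross-covariance of $\xi_0$ and $\eta_0$. Let $\Delta_0(U)$ be the standard deviation of $\ip U{\xi_0-\eta_0}$ given $(N,y)$. It is a seminorm in $U$, and $\Delta(B)=\sqrt\delta\,\Delta_0(SB)$.

Fix $B\in\cB$ and write $J=J(B)$. Lemma~\ref{lem:schedule} with threshold $0$ has $U''=0$. So Lemma~\ref{lem:Gaussian} and~\eqref{eq:C2} give
\begin{equation}\label{eq:D2}
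\|\Delta(B)\|_2^2\le C\delta J .
\end{equation}

Now split $SB=U'+U''$ with threshold $\rho=r/\sqrt\delta\ge r$. For $U'$ we use Lemma~\ref{lem:Gaussian}, Minkowski's inequality in $L_{r/2}$, and then~\eqref{eq:Cr} and~\eqref{eq:coarse}:
\[
\|\Delta_0(U')\|_r^2\le C\int e^s\big(r^2\|U_s\|_F^2+\rho^4\|U_s\|_\op^2\big)\,ds\le C(r^2J+\rho^2).
\]
For $U''$ we use only the marginal laws of $\xi_0$ and $\eta_0$, which give
\[
\Delta_0(U'')^2\le4\|U''\|_F^2+2\,|\ip{U''}{(\cC-\Id)U''}| .
\]
By~\eqref{eq:Cr} with $\Lambda=U''\otimes U''$, and by~\eqref{eq:fine}, the right side has $L_r$ norm at most $C\rho^2$. Adding the two parts and multiplying by $\delta$, we find
\begin{equation}\label{eq:Dr}
\|\Delta(B)\|_r^2\le Cr^2(\delta J+1)\qquad\text{for all }r\ge2 .
\end{equation}

If $\delta J\ge1$, this is the claim. If $\delta J<1$, let $\theta=1/(r-1)$, so that $\frac1r=\frac\theta2+\frac{1-\theta}{2r}$. H\"older's inequality, \eqref{eq:D2} and~\eqref{eq:Dr} give
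\[
\|\Delta(B)\|_r^2\le\|\Delta(B)\|_2^{2\theta}\,\|\Delta(B)\|_{2r}^{2(1-\theta)}\le Cr^2(\delta J)^\theta\le Cr^2(\delta J)^{1/r}.
\]
This proves Theorem~\ref{thm:onestep}.\qed

\section{From Gaussian Couplings to Strong Approximation}\label{sec:strong}

Both main theorems come from coupling the rank-one matrix $xy^T$ with a Gaussian matrix.

\begin{thm}\label{thm:matrix}
Let $x,y$ be independent isotropic log-concave vectors in $\R^n$, and let $(\cB,J)$ be of kind \textup{(I)} or \textup{(II)}. The pair $(x,y)$ can be coupled with a matrix $G$ of independent $\Gauss(0,1)$ entries, independent of $y$, so that
\[
\|\ip B{xy^T-G}\|_r\le Cr^{3/2}\sqrt{r+J(B)}\qquad\text{for all }B\in\cB,\ r\ge2 .
\]
\end{thm}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:bilinear} using Theorem~\ref{thm:matrix}]
For Theorem~\ref{thm:bilinear}, use family (I) and put $z'_\alpha=\ip{B_\alpha}G$. Both $z$ and $z'$ have covariance $(\ip{B_\alpha}{B_{\alpha'}})_{\alpha,\alpha'}$.

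For Theorem~\ref{thm:main}, append independent standard Gaussian coordinates to $x$ and $y$ until $n$ is a power of two. Use family (II) and put $g_i=G_{ii}$. Then $D_k=\ip{E_{[k]}}{xy^T-G}$, and~\eqref{eq:main} follows. With $r=s+3\log(2k)\ge2$, Markov's inequality gives $\P[|D_k|>e\|D_k\|_r]\le e^{-s}(2k)^{-3}$. Summing over $k$ proves~\eqref{eq:tail}.
\end{proof}

To prove Theorem~\ref{thm:matrix}, we integrate Theorem~\ref{thm:onestep} in time. Let $\mathcal T$ be $[1,\infty)$ or $(-\infty,0]$. Let $(\cF_t)_{t\in\mathcal T}$ be a filtration such that $y$ is measurable with respect to $\cF_-=\bigcap_t\cF_t$. Let $(\beta,\beta',\beta'')$ be a standard Brownian motion in $\R^n\times\M\times\M$ for this filtration.

\begin{lem}\label{lem:integrate}
Let $(N_t)$ be a continuous adapted process such that each $N_t$ is $\delta_t$-tame and independent of $y$. Let $\delta_t$, $a_t>0$ and $Q_t\succeq0$ be deterministic and continuous. Suppose that $\Sigma_t=\E N_tN_t^T+Q_t$ satisfies~\eqref{eq:Sigma} with $\delta=\delta_t$, and that $\int_{\mathcal T}a_t\delta_t^{1/r}dt=O(r)$ for $r\ge1$. Put
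\[
d\Xi_t=N_t\,d\beta_t\,y^T+Q_t^{1/2}d\beta'_t,\qquad Z=\int_{\mathcal T}\sqrt{a_t}\,d\Xi_t .
\]
Then there is a matrix $Z'$, independent of $\cF_-$ and with the law of $\big(\int_{\mathcal T}a_t\Sigma_t\,dt\big)^{1/2}\Gamma$, such that
\[
\|\ip B{Z-Z'}\|_r\le Cr^{3/2}\sqrt{r+J(B)}\qquad\text{for all }B\in\cB,\ r\ge2 .
\]
\end{lem}

\begin{proof}
For each $t$, let $(\xi,\eta)$ and $\Delta_t$ be given by Theorem~\ref{thm:onestep} at the value $(N_t,y)$. By Gaussian regression, $(\xi,\eta)$ has the law of $(\xi,\cR_t\xi+\cR_t'\Gamma')$, where $\Gamma'$ is an independent copy of $\Gamma$ and
\[
\cR_t=\Cov(\eta,\xi)\Cov(\xi)^+,\qquad\cR_t'=\Cov(\eta-\cR_t\xi)^{1/2}.
\]
Here $+$ denotes the pseudo-inverse. These operators on $\M$ are measurable functions of $(t,N_t,y)$. Define
\[
dH_t=\cR_t\,d\Xi_t+\cR'_t\,d\beta_t'',\qquad Z'=\int_{\mathcal T}\sqrt{a_t}\,dH_t .
\]
The quadratic covariation of $(\Xi,H)$ per unit time is the covariance of $(\xi,\eta)$. In particular, that of $H$ is the covariance of $\Sigma_t^{1/2}\Gamma$, which is bounded and deterministic. So the integrals are well defined. By L\'evy's characterization, $Z'$ has the stated law and is independent of $\cF_-$.

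The variable $\ip B{Z-Z'}$ is the terminal value of a continuous martingale with total quadratic variation $\int a_t\Delta_t(B)^2dt$. Write $J=J(B)$. Lemma~\ref{lem:BDG}, Minkowski's inequality and Theorem~\ref{thm:onestep} give
\[
\|\ip B{Z-Z'}\|_r^2\le Cr\int a_t\|\Delta_t(B)\|_r^2\,dt\le Cr^3\int a_t\big(\delta_tJ+(\delta_tJ)^{1/r}\big)\,dt\le Cr^3\big(J+rJ^{1/r}\big).
\]
By concavity, $rJ^{1/r}\le r+J$, and the lemma follows.
\end{proof}

We apply the lemma twice. The first application replaces $(x-\mu_1)y^T$ by a Gaussian matrix. In the second, this Gaussian matrix supplies the noise $Q_t$ needed for the lower bound in~\eqref{eq:Sigma}.

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
In each application, $y$, $\beta'$ and $\beta''$ are taken independent of each other and of the process from Section~\ref{sec:SL}, and are added to its filtration.

First use stochastic localization on $\mathcal T=[1,\infty)$, with
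\[
N_t=tA_t,\qquad\delta_t=1,\qquad a_t=t^{-2},\qquad Q_t=0 .
\]
The hypotheses of Lemma~\ref{lem:integrate} hold by Lemmas~\ref{lem:lowerA} and~\ref{lem:tensor}. By~\eqref{eq:late}, $Z=(x-\mu(c_1))y^T$. We obtain a matrix $G'$ with the law of $\bar A^{1/2}\Gamma$, independent of $(c_1,y)$, such that
\begin{equation}\label{eq:first}
\big\|\ip B{(x-\mu(c_1))y^T-G'}\big\|_r\le Cr^{3/2}\sqrt{r+J(B)} .
\end{equation}

Next use the Langevin diffusion on $\mathcal T=(-\infty,0]$, with $N_t$ as in Lemma~\ref{lem:Langevin} and
\[
\delta_t=e^{\lambda t},\qquad a_t=2,\qquad Q_t=\tfrac\lambda2\,\delta_t\bar A .
\]
Condition~\eqref{eq:Sigma} holds because $(\kappa+2)^{-1}I\preceq\bar A\preceq I$ and $\E N_tN_t^T\preceq\delta_t^2I$. Also $\int a_t\delta_t^{1/r}dt=2r/\lambda$. By~\eqref{eq:early},
\[
Z=\mu(X_0)y^T+G'',\qquad G''=\int_{-\infty}^0\sqrt2\,Q_t^{1/2}d\beta_t' .
\]
The matrix $G''$ has the law of $\bar A^{1/2}\Gamma$ and is independent of $(X_0,y)$. Moreover, $\int a_t\Sigma_t\,dt=\Cov(\mu_1)+\bar A=I$. We obtain a matrix $G$ with the law of $\Gamma$, independent of $y$, such that
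\begin{equation}\label{eq:second}
\big\|\ip B{\mu(X_0)y^T+G''-G}\big\|_r\le Cr^{3/2}\sqrt{r+J(B)} .
\end{equation}

The triples $(c_1,y,G')$ and $(X_0,y,G'')$ have the same law. We glue the two couplings along them: on the first probability space, sample $G$ from its conditional law given the second triple, evaluated at $(c_1,y,G')$. This preserves the laws of $(x,y)$ and of $(y,G)$, as well as both estimates. Since
\[
xy^T-G=\big[(x-\mu(c_1))y^T-G'\big]+\big[\mu(c_1)y^T+G'-G\big],
\]
the theorem follows from~\eqref{eq:first} and~\eqref{eq:second}.
\end{proof}

\subsection{Connection to Classical Invariance Principles}\label{sec:classical}

We end with two consequences in the traditional forms of Strassen and Donsker.

\begin{cor}[Almost sure invariance principle]
Let $x=(x_i)_{i\ge1}$ and $y=(y_i)_{i\ge1}$ be random sequences, independent of each other, whose finite initial segments are all isotropic and log-concave. They can be coupled with a sequence $g$ of independent $\Gauss(0,1)$ variables, independent of $y$, so that
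\[
\sum_{i\le k}x_iy_i=\sum_{i\le k}g_i+D_k,\qquad\limsup_{k\to\infty}\frac{|D_k|}{\log^2k}\le C\quad\text{almost surely}.
\]
In particular, the law of the iterated logarithm holds for $\sum_{i\le k}x_iy_i$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to the first $n$ coordinates, and extend the three vectors by zeros. The resulting laws are tight in the product topology. In a subsequential weak limit, $(x,y)$ and $(y,g)$ have the required laws. By Fatou's lemma, \eqref{eq:main} holds for all $k$. So~\eqref{eq:tail} holds with $n=\infty$, and we let $s\to\infty$.
\end{proof}

In the classical CLT for convex bodies the direction is fixed and only $x$ is random. The next result gives the functional version of that statement.

\begin{cor}[Functional CLT along a fixed direction]
Let $n\ge2$, and let $x$ be isotropic and log-concave in $\R^n$. Let $q$ be an isotropic log-concave measure on $\R^n$, or the uniform measure on the sphere of radius $\sqrt n$. For fixed $y\in\R^n$, let $f_y$ be the random piecewise linear function on $[0,1]$ with $f_y(k/n)=n^{-1/2}\sum_{i\le k}x_iy_i$. Then, for all $y$ outside a set of $q$-measure at most $1/n$, the L\'evy--Prokhorov distance between the law of $f_y$ and Wiener measure on $C[0,1]$ is $O(\log^2n/\sqrt n)$.
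\end{cor}

\begin{proof}
The sphere is isotropic with Poincar\'e constant at most $n/(n-1)\le\kappa$, so by Remark~\ref{rem:pointwise} Theorem~\ref{thm:main} applies in both cases. Use~\eqref{eq:tail} with $s=2\log n$. By Markov's inequality, for $y$ outside a set of measure at most $1/n$,
\[
\P\Big[\max_{k\le n}|D_k|>C\log^2n\ \Big|\ y\Big]\le\frac1n .
\]
Each of $x$ and $g$ is independent of $y$, so conditioning on $y$ changes neither law. Join the partial sums of $g$ by independent Brownian bridges to obtain a Brownian motion on $[0,n]$. With probability at least $1-1/n$, all $n$ bridges stay within $2\sqrt{\log n}$ of their chords. After rescaling, $f_y$ is coupled with a Brownian motion on $[0,1]$ so that their uniform distance is $O(\log^2n/\sqrt n)$ with probability at least $1-2/n$.
\end{proof}

\appendix

\section{Deferred Proofs from Section 2}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
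Let $h=(\epsilon+|F|^2)^{1/2}$ and $D=\|\nabla F\|_\op$, so that $|\nabla h|\le D$. The Poincar\'e inequality for $h^{r/2}$ and Cauchy--Schwarz give
\[
\E h^r\le(\E h^{r/2})^2+\frac{Kr^2}4\,\E h^{r-2}D^2\le\E h^2\,\E h^{r-2}+\frac{Kr^2}4\,\E h^{r-2}D^2 .
\]
Apply H\"older's inequality, divide by $\|h\|_r^{r-2}$, and let $\epsilon\to0$. This gives
\[
\|F\|_r\le\|F\|_2+\tfrac r2\sqrt K\,\|D\|_r ,
\]
which implies part 2. For part 1, apply it to $F-\E F$, and use the Poincar\'e inequality in each coordinate to get $\|F-\E F\|_2\le\sqrt K\|\nabla F\|_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
For $u\in\R^n$,
\[
\sum_\alpha|V_\alpha^Tu|^2=\sum_j\ip{ue_j^T}{\Lambda(ue_j^T)},\qquad\sum_\alpha|V_\alpha u|^2=\sum_j\ip{e_ju^T}{\Lambda(e_ju^T)} .
\]
The width is the maximum of these expressions over unit vectors $u$. They depend only on $\Lambda$, are linear and monotone in it, and equal $n$ when $\Lambda=\Id$. The formula for $\wid(U\otimes U)$ and the effect of multiplying by $S$ can be read from the left sides.

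For~\eqref{eq:opwidth}, take $V_\alpha$ to be the images under $\Lambda^{1/2}$ of an orthonormal basis of $\M$. Then $\Lambda=\sum V_\alpha\otimes V_\alpha$ and $\Lambda^{1/2}Z=\sum z_\alpha V_\alpha$ with $\sum z_\alpha^2=\|Z\|_F^2$. Hence
\[
|(\Lambda^{1/2}Z)u|^2\le\|Z\|_F^2\sum_\alpha|V_\alpha u|^2\le\wid(\Lambda)\|Z\|_F^2|u|^2.\qedhere
\]
\end{proof}

\end{document}
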